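# A separation theorem for bandwidth allocation in quantized tracking control of heterogeneous multi-agent systems under DoS attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous linear followers are to track linear outputs of a noise-free leader over finite-rate channels under Denial-of-Service (DoS) attacks. Packet lengths are limited at each step and on average. They may be randomized and adapted to the past attack, but not to the plant states. When acknowledgments are shared, we prove that almost sure exponential tracking is achievable for a whole frequency–duration class of attacks if and only if the following holds: against each Markov attack with permitted statistics, some allocation based on the latest acknowledgments has a mean throughput that would suffice without DoS. The theorem covers problems for which cut conditions are insufficient. Local acknowledgments attain the same limit on strongly connected networks, if packet limits are imposed per agent and the attacker is constrained only through the frequencies and durations of the individual channels. When sufficiently long packets are allowed, we obtain the minimum average bandwidth, and the exact resilience against DoS that blocks all channels at once. This resilience can exceed that of every fixed-rate scheme with the same average bandwidth.

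## 1 Introduction

A follower in a multi-agent system knows about its leader only what the network delivers. Channels carry finitely many bits, and a DoS attacker can block them. A designer with a given amount of bandwidth must therefore decide where and when to spend it.

Without attacks, the least data rate for a linear plant is determined by its unstable eigenvalues [2, 3]. Extensions are known for networks [4] and for Markovian packet losses [5]. DoS is usually described instead by deterministic bounds on frequency and duration [6]. Let $\Delta$ be the sampling period, $\tau_D$ the average time between attacks and $1/T$ the fraction of time under attack. Resilience conditions typically bound the single number $1/T+\Delta/\tau_D$. Sufficient conditions of this kind are given in [7] for quantized stabilization, together with a time-varying protocol that can save bits, and in [8] for quantized consensus.

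Feng, Ran, Zhang, Xie and Xu [1] treat heterogeneous followers. For their controller, the leader's data rate puts a ceiling on resilience, and communication among followers forms a bottleneck. Their stated motivation is the optimal allocation of limited bandwidth. Their conditions concern one controller with constant rates, so the underlying question remains: which attacks can be withstood by the best controller with the best allocation?

There are two difficulties. First, the allocation can react to the attack, and the attacker can react in turn. Second, in cooperative output regulation [9] different followers need different outputs of the leader. Cut conditions are then insufficient even without attacks (Example 3).

This paper answers the question for exponential tracking, with packet lengths that may be randomized but do not depend on the plant states. It makes three contributions.

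a) With shared acknowledgments, the problem separates exactly into the attack-free problem and an allocation problem for Markov chains (Theorem 1a). The best allocation may differ from chain to chain, yet one controller handles every admissible attack, including nonstationary ones.

b) A distributed controller with local acknowledgments attains the same limit on strongly connected networks, for per-agent packet limits and possibly coupled budgets on each channel's DoS frequency and duration (Theorem 1b).

c) If sufficiently long packets are allowed, the minimum average bandwidth is given by a max–min formula (Theorem 2). For the DoS model of [1], let $W$ be the available average bandwidth and $W_0<W$ the infimum needed without DoS. Then tracking is achievable if and only if
$$
\frac1T+\frac{\Delta}{\tau_D}<\max\Big\{\varrho,\;1-\frac{\Delta}{\varrho\,\tau_D}\Big\},\qquad \varrho:=1-\frac{W_0}{W}.\tag{1}
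$$
No scheme with constant packet lengths goes beyond the first term.

Outside control, the closest results replace noisy or adversarial links by noiseless ones [10, 11]. They concern digital messages and independent links, without shared attack budgets or adaptive allocation. Scheduling has been studied for Markov channels with delayed observations [12], for adversarial networks [13], and with online learning [14, 15]. Our scheduler combines virtual queues for route selection [16], nearest-to-origin priority [17] and online gradient ascent [18], in the spirit of Blackwell's approachability [19]. The quantizer uses the monomial construction of real interference alignment [20]. The attack in the converse is a shuffled form of a rotor walk [21]. To our knowledge, the exact characterization and the interchangeable quantizers of Lemma 1 are new.

Section 2 states the problem, Section 3 constructs the controller and Section 4 proves the main results. Section 5 gives examples and Section 6 concludes. The quantizers are constructed in the Appendix.

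**Notation.** $\mathbb B$ is the Euclidean unit ball, $\mathbf 1$ is the all-ones vector, and a bar over a set denotes closure. Inequalities, maxima and $[\cdot]^+$ act on vectors componentwise. An interval $I=[s,t)$ consists of integers, and $|I|=t-s$.

## 2 Framework

**Communication graph:** Agent $0$ is the leader and agents $1,\dots,N$ are followers. They use a finite set $\mathcal E$ of channels. A channel has one sender and one or more receivers, so both links and broadcasts are covered. Every follower is reachable from the leader. We write $d_e(k)=1$ if channel $e$ is blocked at step $k$. Otherwise $d_e(k)=0$, and all its receivers get the packet by step $k+1$.

**System description:** The dynamics are
$$
v(k+1)=Sv(k),\qquad x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k),\tag{2}
$$
with $v\in\mathbb R^{n_v}$ and $\rho(S)\ge1$. Each agent measures its own state. Positive bounds $\|v(0)\|\le C_{v_0}$ and $\|x_i(0)\|\le C_{x_0}$ are known. Follower $i$ must track $D_iv$. Let $G_i$ be the observability matrix of $(D_i,S)$. Its kernel is $S$-invariant.

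**Assumption 1.** For each $i$ there is $K_i$ with $\rho(A_i+B_iK_i)<1$, and there are $F_i,V_i$ vanishing on $\ker G_i$ such that
$$
F_iS=A_iF_i+B_iV_i,\qquad C_iF_i=D_i.\tag{3}
$$

For $D_i=I$, these are the stabilizability and regulator assumptions of [1].

**Bandwidth:** The packet on channel $e$ at step $k$ has $R_e(k)$ bits. We require
$$
R(k)\in\mathcal R,\qquad \limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbf 1^TR(k)\le W.\tag{4}
$$
Here $W>0$, and $\mathcal R\subset\mathbb Z_{\ge0}^{\mathcal E}$ is a finite set containing $0$ and the unit vectors. It can express peak rates or a shared medium. Let $\mathcal X$ be its convex hull and $\bar R$ its largest entry. The number of bits delivered during $I$ is
$$
r_e(I):=\sum_{k\in I}(1-d_e(k))R_e(k).
$$
The vector $R(k)$ may depend measurably on the past attack and on coin tosses. It may not depend on the plant states, so packet lengths cannot serve as an uncounted channel. Packet contents and control inputs are arbitrary causal functions of an agent's information.

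**Acknowledgments:** The sender of $e$ learns $d_e(k)$ after step $k$, also when its packet was empty. With *shared* acknowledgments, all agents learn $d(k)$ and have common coins. With *local* acknowledgments, an agent learns only the states of its outgoing channels and has private coins. In the local case $\mathcal R$ is a product of sets, one for each sender.

### 2.1 Time-constrained DoS

Let $\Omega\subseteq\{0,1\}^{\mathcal E}$ be the set of possible patterns $d(k)$, and fix $d(-1)\in\Omega$. A *pair law* is a probability distribution $\pi$ on $\Omega^2$ with equal marginals. It describes two consecutive states of a stationary Markov chain. Its DoS duration and frequency on channel $e$ are
$$
\delta_e(\pi):=\pi\{\omega'_e=1\},\qquad \nu_e(\pi):=\pi\{\omega_e=0,\ \omega_e'=1\}.
$$

**Assumption 2.** $\Pi$ is a compact convex set of pair laws. It contains a law with all entries positive, and $\sigma:=\min_{e,\,\pi\in\Pi}(1-\delta_e(\pi))>0$.

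Let $n_I(\omega,\omega')$ count the $k\in I$ with $(d(k-1),d(k))=(\omega,\omega')$. A sequence $d$ is *admissible* if there is $\beta<\infty$ such that
$$
\min_{\pi\in\Pi}\big\|n_I-|I|\pi\big\|_1\le\beta\quad\text{for every interval }I.\tag{5}
$$
This is a deterministic constraint. The minimizing law may change with $I$.

**Remark 1.** In [1, 6], all channels are blocked together. In any time span of length $t$, at most $\eta+t/\tau_D$ attacks begin and DoS lasts at most $\kappa+t/T$. Put $\bar\nu=\Delta/\tau_D$ and $\bar\delta=1/T+\bar\nu$, and suppose $\bar\delta<1$. Take
$$
\Omega=\{0,\mathbf 1\},\qquad \Pi=\{\pi:\delta(\pi)\le\bar\delta,\ \nu(\pi)\le\bar\nu\}.
$$
An attack of length $t$ covers at most $t/\Delta+1$ samples. Hence $n$ consecutive steps contain at most $\bar\delta n+O(1)$ blocked steps and $\bar\nu n+O(1)$ onsets. For a polytope, a bounded violation of the constraints implies a bounded distance [22], so (5) holds.

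Our converse uses only sequences with $n_I=|I|\pi+O(1)$ for a single positive $\pi\in\Pi$, and they can start with $d(0)=0$. Every such sequence arises in the model of [1]. To see this, keep DoS on between an evenly spread fraction $\min\{1,1/(T(\delta-\nu))\}$ of the pairs of consecutive blocked samples, and restart it for the other pairs. Prolong the $l$-th attack by $2^{-l-1}\Delta$ so that it contains its last sample. Up to bounded terms, the time fraction is at most $1/T$, and the number of attacks per step is $\max\{\nu,\delta-1/T\}\le\bar\nu$. Both directions of our results therefore hold for that model with arbitrary $\kappa,\eta$. ∎

**Control objectives:** We seek one controller and one $\gamma\in(0,1)$ such that, for every admissible sequence, with probability one, (4) holds and
$$
\sup_{v(0),\,x(0)}\|y_i(k)-D_iv(k)\|=O(\gamma^k),\qquad i=1,\dots,N.\tag{6}
$$
The controller and $\gamma$ may depend on $\Pi$, but not on $\beta$. The constant in (6) may depend on the attack and the coins.

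Let $\mathcal C$ be the *attack-free rate region*. It consists of the vectors $c>0$ for which (6) is achievable, for some $\gamma<1$, when there is no DoS and channel $e$ carries $\lfloor(k+1)c_e\rfloor-\lfloor kc_e\rfloor$ bits at step $k$.

A *rule* is a map $f:\Omega\to\mathcal X$, giving mean packet lengths as a function of the previous pattern. It is *local* if $f_e$ depends only on the states of the outgoing channels of the sender of $e$. Its throughput and bandwidth under $\pi$ are
$$
c_e(\pi,f):=\sum_{\omega,\omega'}\pi(\omega,\omega')(1-\omega'_e)f_e(\omega),\qquad
b(\pi,f):=\sum_{\omega,\omega'}\pi(\omega,\omega')\,\mathbf 1^Tf(\omega).
$$
The condition that will characterize tracking is:

**(M)** For every $\pi\in\Pi$ there is a rule $f$ with $b(\pi,f)\le W$ and $c(\pi,f)\in\mathcal C$.

## 3 Controller design

The controller switches among coding schemes as the attack changes. We first put such schemes in a form that permits switching.

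A *plan* of length $n$ consists of a finite codebook $\mathcal Q\subset\mathbb R^{n_v}$ with
$$
S^n\mathbb B\subseteq\mathcal Q+\tfrac12\mathbb B,\tag{7}
$$
and a finite list of messages, each with a prescribed channel and length. The leader is given $w\in\mathcal Q$. Each message is a function of the earlier messages received by its sender, and also of $w$ if the sender is the leader. At the end, follower $i$ must know $G_iw$ exactly. The *load* $a$ of the plan is the vector of total message lengths per channel, divided by $n$. Let
$$
\mathcal P:=\{c:\ c>a\text{ for the load }a\text{ of some plan}\}.
$$

Plans of lengths $n_1$ and $n_2$ combine into a plan of length $n_1+n_2$ with codewords $S^{n_2}w_1+\frac12w_2$. Their bit counts add. Hence the nonempty open set $\mathcal P$ is convex. By repeating a plan and merging corresponding messages, we can also multiply its length by any positive integer without changing its load or its number of messages.

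Exactness in the definition matters. If followers knew $G_iw$ only approximately, their errors would not be images of one common error, and a different plan could not correct them. The next lemma, proved in the Appendix, shows that exactness costs no rate.

**Lemma 1.** For every $\gamma\in(0,1)$ there is $\vartheta\in(0,1)$ with the following property. Fix any controller with bounded, state-independent packet lengths, any DoS sequence and any coin outcomes for which (6) holds. Then every limit point $c$ of $r([0,n))/n$ satisfies $\vartheta c\in\overline{\mathcal P}$. In particular, $\mathcal C\subseteq\mathcal P$.

**Lemma 2.** If (M) holds, there are $\epsilon\in(0,1)$ and finitely many plans with the following property. For every $\pi\in\Pi$, the load $a$ of one of these plans and some rule $f\ge\epsilon\mathbf 1$ satisfy
$$
c(\pi,f)\ge a+4\epsilon\mathbf 1,\qquad b(\pi,f)\le W-\epsilon.\tag{8}
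$$
If (M) holds with local rules, these rules can be taken local.

**Proof.** Given $\pi$, replace the rule $f$ in (M) by $\vartheta f+\mu\mathbf 1$, with $\vartheta<1$ near $1$ and then $\mu>0$ small. This is again a rule, because $\mathcal X$ contains $0$ and the unit vectors. Its bandwidth is below $W$, and its throughput remains in the open set $\mathcal P$, so it strictly exceeds the load of some plan. These strict inequalities persist near $\pi$. Compactness of $\Pi$ gives finitely many pairs of plans and rules, and a uniform margin. ∎

We extend these plans to a common length $L\ge\bar R$, fixed below.

**Quantizer:** Set $\hat v_0=0$ and $\theta_m=2^{-m}C_{v_0}$. At step $mL$ the leader selects a plan and a codeword $w_m$ of that plan, and updates its estimate, so that
$$
\Big\|\frac{S^L(v(mL)-\hat v_m)}{\theta_m}-w_m\Big\|\le\frac12,\qquad \hat v_{m+1}=S^L\hat v_m+\theta_mw_m.\tag{9}
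$$
By (7) and induction, $w_m$ exists and $\|v(mL)-\hat v_m\|\le\theta_m$. Thus the quantizer never saturates and never zooms out.

**Prices:** Let $a(k)$ be the load of the plan selected at step $L\lfloor k/L\rfloor$, and let $\xi(k)$ be the mean allocation defined below. Each channel has a price $q_e$, and the bandwidth budget has a price $q_*$. Starting from $q(0)=0$,
$$
\begin{gathered}
q(k+1)=[q(k)+\zeta(k)]^+,\\
\zeta_e(k)=a_e(k)+3\epsilon-(1-d_e(k))\xi_e(k),\qquad \zeta_*(k)=\mathbf 1^T\xi(k)-W.
\end{gathered}\tag{10}
$$
Equivalently, $q(k)=\max_{l\le k}(Y(k)-Y(l))$, where $Y(k)=\sum_{l<k}\zeta(l)$.

Agent $j$ uses an estimate $q^j$. With shared acknowledgments, $q^j=q$. With local acknowledgments, the sender of $e$ issues a *token* whenever one of the running sums of $\xi_e$ and $(1-d_e)\xi_e$ passes a multiple of $L$. The leader also issues a token naming each selected plan. Tokens travel to all agents along a fixed tree rooted at their issuer, which requires strong connectivity. Agent $j$ forms an estimate $Y^j$ of $Y$ from the tokens received, counting $L$ for a sum token and $La$ for a plan token. It then sets $q^j(k)=\max_{l\le k}(Y^j(k)-Y^j(l))$.

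At step $mL$, the leader selects a plan whose load minimizes $\sum_eq^0_e(mL)a_e$.

**Allocation:** With shared acknowledgments there is one scheduler, replicated at all agents. With local acknowledgments each sender schedules its own channels. A scheduler keeps a table with one entry for each pattern of its channels. The entries lie in its factor of the convex set $\mathcal X_\epsilon:=\{\xi\in\mathcal X:\xi\ge\epsilon\mathbf 1\}$, and are initialized arbitrarily.

At step $k$, its part of $\xi(k)$ is the entry indexed by the pattern at step $k-1$. It draws feasible packet lengths with this mean, using fresh coins. After the acknowledgment, it computes for its channels
$$
g_e(k)=\frac{(1-d_e(k))\,q^j_e(k)-q^j_*(k)}{1+\|q^j(k)\|_1},\tag{11}
$$
where $j$ is the sender of $e$. It adds $\epsilon/|\mathcal E|$ times this vector to the entry just used, and takes the Euclidean projection back onto its factor of $\mathcal X_\epsilon$.

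**Transport:** The execution of one plan, or the distribution of one token, is a *job*. Each message has a *level*. For a token message it is the depth in the tree, which is at most $N$. The messages of a plan have levels $N+1,N+2,\dots$ in their listed order.

A message is *available* once its job has been released and its sender has received the earlier messages of that job addressed to it. In a plan, a follower's message with no such predecessor is constant and is deleted. Each message has a header that starts with $1$ and gives its plan or token type and its level.

Each channel sends a bit stream, and a packet consists of the next $R_e(k)$ bits. A blocked packet is treated as never sent. Whenever no message is in progress, the channel starts an available message of lowest level, first come first served, or sends zeros if there is none. Messages of equal type and level stay in order, so receivers assign them to jobs by counting.

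Headers and tokens of the jobs released during $I$ put at most $M_0(|I|/L+1)$ bits on a channel, with $M_0$ independent of $L$. We fix $L$ so that $M_0/L\le\epsilon\sigma/4$.

**Control input:** Follower $i$ learns the order of the plans from the prices or the tokens, and learns $G_iw_m$ from the corresponding job. Running the recursion in (9) with any preimage of $G_iw_m$, it obtains $\hat v_m^i\in\hat v_m+\ker G_i$. Let $m_i(k)$ be the largest $m\le k/L$ for which it knows $\hat v^i_m$ at step $k$. With the feedforward structure of [1, 9], it applies
$$
u_i(k)=K_ix_i(k)+(V_i-K_iF_i)z_i(k),\qquad z_i(k)=S^{k-Lm_i(k)}\hat v^i_{m_i(k)}.\tag{12}
$$

## 4 Stability analysis

We first convert spare throughput into a delay bound.

**Lemma 3.** Fix a level $j$, a horizon $\bar k$, $\epsilon_1>0$ and $\beta_1\ge1$. Suppose that, for every channel $e$ and every $I\subseteq[0,\bar k)$, the messages on $e$ of level at most $j$ in jobs released during $I$ have total length at most $r_e(I)-\epsilon_1|I|+\beta_1$. Then there is $\tau_j=O(\beta_1)$ such that these messages, for a job released at $k\le\bar k-\tau_j$, are delivered before step $k+\tau_j$. The implied constant does not depend on $\bar k$.

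**Proof.** Use induction on the level, with $\tau_0=0$. Call a step *busy* for $e$ if some message of level at most $j$, available at its start, is still undelivered at its end. Let $[s,t)$ be a maximal run of busy steps in $[0,\bar k)$.

All bits delivered in the run belong to messages of level at most $j$, except for the remainder of one message begun earlier. Those messages became available at step $s$ or later. By induction, their jobs were released at step $s-\tau_{j-1}$ or later. If $M_1$ bounds the message lengths, then
$$
r_e([s,t))-M_1\le r_e([s,t))+\bar R\tau_{j-1}-\epsilon_1(t-s)+\beta_1.
$$
Thus $t-s\le\tau':=(M_1+\bar R\tau_{j-1}+\beta_1)/\epsilon_1$. An available message is delivered no later than the next step that is not busy. We can take $\tau_j=\tau_{j-1}+\lfloor\tau'\rfloor+1$. ∎

**Proposition 1.** Suppose that (M) holds. With local acknowledgments, suppose also that its rules are local and that the graph is strongly connected. Then, for every admissible sequence, almost surely (4) holds and $k-Lm_i(k)=O(\log k)$ for all $i$.

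**Proof.** *Step 1: rounding.* The differences $(1-d_e(k))(R_e(k)-\xi_e(k))$ are martingale increments bounded by $\bar R$. By Azuma's inequality, their sum over $I$ is below $-\epsilon\sigma|I|/2-y$ with probability at most $\exp(-\epsilon\sigma y/\bar R^2)$. Take $y=4\bar R^2\ln\bar k/(\epsilon\sigma)$, and apply a union bound over $I\subseteq[0,\bar k)$ and the Borel–Cantelli lemma. Almost surely there is $\beta_0<\infty$ such that, for every $\bar k\ge2$ and with $\bar\beta:=\beta_0\ln\bar k$,
$$
r_e(I)\ge\sum_{k\in I}(1-d_e(k))\xi_e(k)-\frac{\epsilon\sigma}2|I|-\bar\beta,\qquad I\subseteq[0,\bar k).\tag{13}
$$
Enlarge $\beta_0$ so that $\bar\beta\ge\max\{\beta,1\}$, and fix $\bar k$. From here on, implied constants depend only on the design.

*Step 2: price estimates.* Since $\xi_e\ge\epsilon$, (5) and (13) give $r_e(I)\ge\epsilon\sigma|I|/2-O(\bar\beta)$, whatever the prices are. Tokens need at most $\epsilon\sigma|I|/4+O(1)$ bits. By Lemma 3 with $j=N$, their delay is $O(\bar\beta)$. Hence $\|Y^j-Y\|=O(\bar\beta)$ up to step $\bar k$, and for every agent $j$,
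$$
\|q^j(k)-q(k)\|=O(\bar\beta),\qquad k\le\bar k.\tag{14}
$$
With shared acknowledgments, (14) is trivial.

*Step 3: regret.* Let $f$ be a rule from Lemma 2. Consider a table entry $\xi$, its updated value $\xi^+$, and the corresponding value $\xi^\circ$ of $f$. In the local case, $\xi^\circ$ is well defined because $f$ is local. With $\alpha=\epsilon/|\mathcal E|$, nonexpansiveness of projection gives
$$
2\alpha\, g^T(\xi^\circ-\xi)\le\|\xi-\xi^\circ\|^2-\|\xi^+-\xi^\circ\|^2+\alpha^2\|g\|^2.
$$
Sum over the steps in $I$ at which the entry is used, and then over entries and schedulers. Since $|g_e|\le1$,
$$
\sum_{k\in I}g(k)^T\big(f(d(k-1))-\xi(k)\big)\le\frac\epsilon2|I|+O(1).\tag{15}
$$

*Step 4: bounded prices.* Let $I=[s,s+n)\subseteq[0,\bar k)$, where $s$ and $n\ge\bar\beta$ are multiples of $L$. Choose $\pi$ for $I$ by (5), and $(a,f)$ for $\pi$ by Lemma 2. Let $\zeta^\circ(k)$ be the increment in (10) with $a(k),\xi(k)$ replaced by $a,f(d(k-1))$. By (5) and (8),
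$$
\sum_{k\in I}\zeta^\circ(k)\le(-\epsilon n+O(\bar\beta))\mathbf 1.\tag{16}
$$
Put $Z=1+\|q(s)\|_1$, and let $\tilde g(k)$ be (11) with $q^j(k)$ replaced by $q(s)$. Then
$$
q(s)^T(\zeta(k)-\zeta^\circ(k))=\sum_eq_e(s)(a_e(k)-a_e)+Z\,\tilde g(k)^T\big(f(d(k-1))-\xi(k)\big).
$$
By (14) and the boundedness of $\zeta$, every $q^j(k)$ with $k\in I$ is within $O(n)$ of $q(s)$. The leader's choice of plan therefore bounds the first term above by $O(n)$. Also $Z\|\tilde g(k)-g(k)\|=O(n)$, because
$$
\Big\|\frac{q'}{1+\|q'\|_1}-\frac{q}{1+\|q\|_1}\Big\|_1\le\frac{2\|q'-q\|_1}{1+\|q\|_1}.
$$
Combining these facts with (10), (15) and (16) gives
$$
\tfrac12\|q(s+n)\|^2-\tfrac12\|q(s)\|^2\le q(s)^T\sum_{k\in I}\zeta(k)+O(n^2)\le-Z\Big(\frac{\epsilon n}2-O(\bar\beta)\Big)+O(n^2).
$$
Choose $n=O(\bar\beta)$ so large that the bracket is at least $\epsilon n/4$. Over such a window, $\|q\|$ can increase only if $\|q(s)\|=O(n)$. Within a window it changes by $O(n)$. Induction over consecutive windows gives $\|q(k)\|=O(\bar\beta)$ for all $k\le\bar k$.

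*Step 5: conclusion.* By (10), $\sum_{k\in I}\zeta(k)\le O(\bar\beta)\mathbf 1$ for every $I\subseteq[0,\bar k)$. The component $\zeta_*$ and the strong law for bounded martingale increments give (4). The other components and (13) give
$$
r_e(I)\ge\sum_{k\in I}a_e(k)+2\epsilon|I|-O(\bar\beta).
$$
Jobs released during $I$ put at most $\sum_{k\in I}a_e(k)+\epsilon|I|/4+O(1)$ bits on $e$. Lemma 3 therefore applies to all levels, and all delays are $O(\bar\beta)$. Taking $\bar k=k$ completes the proof. ∎

**Proposition 2.** Under the hypotheses of Proposition 1, the controller achieves the control objectives. Moreover, whether or not (M) holds, $\mathcal C=\mathcal P$. In particular, $\mathcal C$ is open and convex.

**Proof.** Let $p_i=x_i-F_iv$. By (3) and (12), $y_i-D_iv=C_ip_i$ and
$$
p_i(k+1)=(A_i+B_iK_i)p_i(k)+B_i(V_i-K_iF_i)(z_i(k)-v(k)).
$$
The matrix $V_i-K_iF_i$ vanishes on $\ker G_i$. By (9), the last term is therefore $O(\|S\|^{k-Lm_i(k)}2^{-m_i(k)})$. By Proposition 1, this is at most a polynomial in $k$ times $2^{-k/L}$, uniformly in the initial states. Hence (6) holds for any $\gamma<1$ exceeding $2^{-1/L}$ and all $\rho(A_i+B_iK_i)$.

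Now let $c\in\mathcal P$. In the attack-free network, always use one plan with load $a<c$, and take $L$ large enough that the headers use less than half the spare rate. Since $r_e(I)\ge c_e|I|-1$, Lemma 3 gives bounded delays, and (6) follows as above. Thus $\mathcal P\subseteq\mathcal C$. Lemma 1 gives the reverse inclusion. ∎

For the converse we cannot use a Markov attack directly, because its sample paths generally violate (5). We imitate it by an attack that is always admissible.

**Proposition 3.** If some controller achieves the control objectives, with either type of acknowledgment, then (M) holds.

**Proof.** Take $\vartheta$ from Lemma 1 for the controller's $\gamma$. First let $\pi\in\Pi$ have positive entries, marginal $\pi(\omega)$ and transition matrix $P(\omega,\omega')=\pi(\omega,\omega')/\pi(\omega)$.

Fix $M>2|\Omega|$. For each $\omega$, stack infinitely many independently and uniformly shuffled decks. The $l$-th deck contains
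$$
\lfloor lMP(\omega,\omega')\rfloor-\lfloor(l-1)MP(\omega,\omega')\rfloor
$$
cards labelled $\omega'$, for each $\omega'$. Start from any $d(0)$, and let $d(k)$ be the next card in the stack of $d(k-1)$. The shuffles are independent of the controller's coins.

*The attack is admissible.* Among the first $m$ cards of stack $\omega$, label $\omega'$ occurs $mP(\omega,\omega')+O(M)$ times. So the row vector $\psi$ of visits during the first $n$ steps satisfies $\psi=\psi P+O(M)$. Since $P$ is positive, multiplication by $I-P$ is injective on row vectors with zero sum. Hence $\psi(\omega)=n\pi(\omega)+O(M)$. It follows that $n_I=|I|\pi+O(M)$ for all $I$ and all shuffles.

*The attack is nearly Markov.* Given the past and the coins, the next card is uniform among those left in its deck. The last $m$ cards of a deck are a sample without replacement. Their empirical distribution therefore has expected $\ell_1$-distance $O(m^{-1/2})$ from $P(\omega,\cdot)$. These distances sum to $O(\sqrt M)$ per deck. Only the first $O(n/M+1)$ decks of each stack can be touched in $n$ steps. So the distances between the conditional law of $d(k)$ and $P(d(k-1),\cdot)$ have expected sum $O(n/\sqrt M+\sqrt M)$.

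For large $n$, define a rule by
$$
f_n(\omega)=\frac{\mathbb E\sum_{k<n}R(k)\,1\{d(k-1)=\omega\}}{\mathbb E\sum_{k<n}1\{d(k-1)=\omega\}}\in\mathcal X.
$$
Since $R(k)$ is determined by the past and the coins, the two properties above give
$$
\frac{\mathbb E\,r([0,n))}{n}=c(\pi,f_n)+O\Big(\frac1{\sqrt M}+\frac Mn\Big),\qquad
\frac1n\,\mathbb E\sum_{k<n}\mathbf 1^TR(k)=b(\pi,f_n)+O\Big(\frac Mn\Big).
$$

By Lemma 1 and Fubini's theorem, the distance of $r([0,n))/n$ from the convex set $\vartheta^{-1}\overline{\mathcal P}$ tends to zero almost surely. By bounded convergence and Jensen's inequality, so does the distance of its mean. By (4) and the reverse Fatou lemma, $\limsup_n b(\pi,f_n)\le W$.

The set of rules is compact. Letting $n\to\infty$ and then $M\to\infty$ along subsequences gives a rule $f$ with
$$
b(\pi,f)\le W,\qquad \vartheta c(\pi,f)\in\overline{\mathcal P}.
$$
Positive laws are dense in $\Pi$ by Assumption 2, and $\vartheta$ does not depend on $\pi$. Another limit gives such a rule for every $\pi\in\Pi$. For small $\mu>0$, the rule $\vartheta f+\mu\mathbf 1$ has bandwidth below $W$ and throughput at least $\vartheta c(\pi,f)+\mu\sigma\mathbf 1$. This throughput lies in $\mathcal P=\mathcal C$. ∎

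We can now state the main result.

**Theorem 1.** Consider the setting of Section 2 under Assumptions 1 and 2.

a) With shared acknowledgments, the control objectives are achievable if and only if (M) holds.

b) Suppose that acknowledgments are local and the graph is strongly connected. If $\Omega=\{0,1\}^{\mathcal E}$ and membership in $\Pi$ depends only on $(\delta_e,\nu_e)_{e\in\mathcal E}$, then the objectives are achievable if and only if (M) holds. For general $\Omega$ and $\Pi$, they are achievable if (M) holds with local rules.

**Proof.** By Propositions 2 and 3, it remains only to show that the rules can be made local under the first hypothesis of b). Given $\pi\in\Pi$, let $\tilde\pi$ be the product of its marginals on the channel sets of the individual senders. It has the same $\delta_e$ and $\nu_e$, so it belongs to $\Pi$. Take $f$ for $\tilde\pi$ from (M).

Let $\tilde f_e$ be the conditional mean of $f_e(\omega)$ under $\tilde\pi$, given the part of $\omega$ seen by the sender of $e$. Since $\mathcal X$ is a product of convex sets, $\tilde f$ is a local rule. By independence, it has the same throughput and bandwidth as $f$ under $\tilde\pi$. For a local rule these quantities depend only on the senders' marginals, so they are the same under $\pi$. ∎

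**Remark 2.** **a)** In (M), the rule is chosen after $\pi$. Thus the controller does as well as a designer who is told the attack statistics in advance.

**b)** Sufficiency also holds if the attacker knows the algorithm, the plant states and the whole past, provided that it does not see the current coins. Steps 1 and 5 of Proposition 1 need only this.

**c)** If $\mathcal R$ is a box, one can use $R_e(k)=\lceil\xi_e(k)\rceil$ instead of coins. Then (13) holds with a constant $\bar\beta$. The controller is deterministic, has bounded delays and sends no empty packets. Its average bandwidth is at most $W+|\mathcal E|$.

**d)** If all channels are blocked together and every agent is a sender, local acknowledgments reveal $d(k)$ to everyone. The prices do not depend on the coins, so all agents can compute them. Tokens and strong connectivity are then unnecessary.

**e)** Fixed rates $\bar R_e$ correspond to $\mathcal R=\prod_e\{0,\dots,\bar R_e\}$ and $W=\sum_e\bar R_e$. Condition (M) then says that $((1-\delta_e(\pi))\bar R_e)_e\in\mathcal C$ for all $\pi\in\Pi$. ∎

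In the setting of [1], the region $\mathcal C$ follows from classical results. Let $h:=\sum\max\{0,\log_2|\lambda|\}$, summed over the eigenvalues of $S$. For a set $U$ of followers, let $\partial U$ be the set of channels with sender outside $U$ and a receiver in $U$.

**Proposition 4.** If $D_i=I$ for all $i$, then
$$
\mathcal C=\Big\{c>0:\ \sum_{e\in\partial U}c_e>h\ \text{ for every nonempty set }U\text{ of followers}\Big\}.\tag{17}
$$

**Proof.** Let $c\in\mathcal C$ and $x(0)=0$. For $i\in U$, the output $y_i(n)$ is determined by the at most $n\sum_{\partial U}c_e$ bits that have entered $U$. Balls of radius $O(\gamma^n)$ around its possible values cover $C_{v_0}S^n\mathbb B$. Comparing volumes in the spectral subspace for $|\lambda|\ge1$ gives $\sum_{\partial U}c_e\ge h+\log_2(1/\gamma)>h$.

Conversely, (7) can be met with $2^{nh+o(n)}$ codewords. By the multicast theorem [23], in any directed network, with cycles allowed, a source can send a common message without error at any rate below the smallest cut separating it from a receiver. Model each channel by an auxiliary node with input capacity $c_e$ and large output capacities. Its receivers can simulate this node. The theorem then yields a plan with load below $c$. ∎

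In (17), the cut around all followers plays the role of the ceiling in [1], and the other cuts play the role of the bottleneck. We next solve the allocation problem in (M), for arbitrary $D_i$. Define
$$
\phi(\delta,\nu):=\max\Big\{1-\delta,\ 1-\frac{\nu}{1-\delta}\Big\}.
$$

**Theorem 2.** Let Assumption 1 hold. Divide the channels into $m$ groups, each blocked as a whole, and let $\Omega$ contain all $2^m$ patterns. Let $\Pi$ consist of the pair laws whose group durations and frequencies lie in $\mathcal K\subset([0,1)\times[0,\infty))^m$. Suppose that $\mathcal K$ is compact, convex, closed under decreasing coordinates, and contains a positive vector. Write $(\delta_e,\nu_e)$ for the coordinates of the group of $e$, and put
$$
W^*:=\max_{(\delta,\nu)\in\mathcal K}\ \inf_{c\in\mathcal C}\ \sum_{e\in\mathcal E}\frac{c_e}{\phi(\delta_e,\nu_e)}.\tag{18}
$$
Let $\mathcal R=\{0,\dots,\bar R\}^{\mathcal E}$ with $\bar R\ge W/\sigma^2$. With shared acknowledgments, or with local acknowledgments on a strongly connected graph, the control objectives are achievable if and only if $W>W^*$.

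If, in addition, all $D_i=I$ and all channels are point-to-point, then
$$
W^*=h\,\max_{(\delta,\nu)\in\mathcal K}\ \min_{\mathcal T}\ \sum_{e\in\mathcal T}\frac1{\phi(\delta_e,\nu_e)},\tag{19}
$$
where $\mathcal T$ ranges over the spanning trees directed away from the leader.

**Proof.** Assumption 2 holds, since independent chains with small positive durations and frequencies give a positive law in $\Pi$. The infimum in (18) is upper semicontinuous in $(\delta,\nu)$, so the maximum exists. Write $\phi_e=\phi(\delta_e,\nu_e)$.

Suppose that (M) holds, and take a maximizer. Replacing each $\nu_e$ by $\min\{\nu_e,\delta_e(1-\delta_e)\}$ stays in $\mathcal K$ and does not change $\phi_e$. Let $\pi$ describe independent two-state chains with these parameters, one per group. Given the previous pattern, channel $e$ succeeds with probability $1-\nu_e/(1-\delta_e)$ after a success, and $\nu_e/\delta_e\le1-\delta_e$ after a failure. Both are at most $\phi_e$. The rule from (M) therefore satisfies
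$$
W\ge b(\pi,f)\ge\sum_e\frac{c_e(\pi,f)}{\phi_e}>W^*.
$$
The last inequality is strict because $\mathcal C$ is open.

Conversely, let $W>W^*$ and $\pi\in\Pi$. Choose $c\in\mathcal C$ with $\sum_ec_e/\phi_e<W$, and put
$$
f_e(\omega)=\begin{cases}\dfrac{c_e}{1-\delta_e},&\nu_e\ge\delta_e(1-\delta_e),\\[3mm]\dfrac{(1-\omega_e)\,c_e}{1-\delta_e-\nu_e},&\text{otherwise.}\end{cases}\tag{20}
$$
Both denominators are at least $\sigma^2$, and $c_e<W$, so $f_e\le\bar R$. This local rule has throughput $c$ and bandwidth $\sum_ec_e/\phi_e$. Theorem 1 applies.

Finally, for nonnegative weights, the least weight of a vector $c\ge0$ with all cuts at least $1$ equals the least weight of a directed spanning tree [24]. Together with (17), this gives (19). ∎

**Corollary 1.** Let Assumption 1 hold, and consider the DoS model of Remark 1 with $\bar\delta<1$ and arbitrary $\kappa,\eta$. Let acknowledgments be shared, or as in Remark 2d). Suppose that $W>W_0:=\inf_{c\in\mathcal C}\mathbf 1^Tc$ and that $\mathcal R=\{0,\dots,\bar R\}^{\mathcal E}$ with $\bar R\ge W/(1-\bar\delta)^2$. Then the control objectives are achievable if and only if (1) holds. With constant packet lengths, they require $1/T+\Delta/\tau_D<\varrho$.

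**Proof.** The function $\phi$ is nonincreasing in both arguments, so $W^*=W_0/\phi(\bar\delta,\bar\nu)$. The inequality $W>W^*$ rearranges to (1). For constant lengths $R$, apply Lemma 1 to an attack from Proposition 3 with duration $\bar\delta$. This gives $W_0\le\vartheta(1-\bar\delta)\mathbf 1^TR<(1-\bar\delta)W$. ∎

**Remark 3.** Adaptive allocation exceeds the fixed-rate bound $\varrho$ exactly when $\Delta/\tau_D<\varrho(1-\varrho)$. Frequency and duration then cease to enter through their sum alone. Under the second rule in (20), an attack destroys one nonempty packet per channel, however long it lasts. The gain requires room in the peak rate. If $W$ already equals the sum of the peak rates, Remark 2e) applies. ∎

## 5 Examples

The values below are computed from the theorems, without simulation.

**Example 1:** Take the leader of Example 1 in [1], which has a double eigenvalue $1.1052$, with $\Delta=0.1$ s and four followers. Then $h\approx0.2886$, and $W_0=4h$ for point-to-point channels. The design in [1] guarantees tracking for $1/T+\Delta/\tau_D<0.4546$, with a theoretical requirement of 50 bits per follower state coordinate.

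Let the whole network have $W=4$ bits per step. One bit on each edge of a spanning tree gives the resilience $\varrho\approx0.7114$, which is optimal for constant lengths. For $\tau_D=2$ s, (1) gives the exact resilience $0.9297$, to four decimals. Packets of at most 15 bits suffice, because below this threshold $h/(1-\delta-\nu)<14.3$ in the second rule of (20).

**Example 2:** A leader with $h>0$ and $N$ followers with $D_i=I$ form a chain, with point-to-point channels in both directions. The attacker divides a duration budget $\sum_e\delta_e\le\bar\delta<1$ among the channels, with no frequency limit. Constant lengths need more than $Nh/(1-\bar\delta)$ bits per step, since any forward channel may be the target.

In (19), the sum is convex in the durations and is maximized by attacking one channel. Hence
$$
W^*=h\Big(N-1+\frac1{1-\bar\delta}\Big).
$$
For $N=10$ and $\bar\delta=0.9$, the two thresholds are $100h$ and $19h$. Their ratio tends to $N$ as $\bar\delta\to1$. Local acknowledgments suffice.

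**Example 3:** Let $S=2I_2$, $D_1=D_2=[1\ \ 0]$ and $D_3=[0\ \ 1]$. The channels $0\to1$, $0\to2$, $1\to3$ and $2\to3$ each carry two bits per step. Acknowledgments are shared, and DoS is as in Remark 1. If $\bar\delta<1/2$, the throughput of every cut exceeds the entropy of the references behind it. Nevertheless, the exact resilience is $1/4$.

To see this, take $v(0)$ uniform on a square grid of $2^n\times2^n$ points with spacing proportional to $2^{-n}$. Let $X_1,X_2$ be the leader's two streams over $n$ attack-free steps. For large $n$, (6) implies that each stream determines the first coordinate $v_1(0)$, and that together they determine $v(0)$. As in multilevel diversity coding [25], their Shannon entropies satisfy
$$
H(X_1)+H(X_2)=2n+H(X_1\mid v_1(0))+H(X_2\mid v_1(0))\ge3n.
$$
Conversely, sending the second coordinate through follower 1 or through follower 2 gives loads approaching $(2,1,1,0)$ or $(1,2,0,1)$. Since $\mathcal C=\mathcal P$ is open and convex, $t\mathbf 1\in\mathcal C$ exactly when $t>3/2$. By Remark 2e), tracking is achievable exactly when $2(1-\bar\delta)>3/2$.

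## 6 Conclusions and future research

For noise-free linear agents with shared acknowledgments and randomized, state-independent packet lengths, we have reduced exponential tracking under DoS exactly to tracking without DoS. The attacker's power is captured by Markov chains, even though it need not behave like one. Under the conditions of Theorem 1b), local acknowledgments suffice. With sufficiently long packets, (18) gives the minimum bandwidth, and (1) gives the exact resilience for the model of [1].

The region $\mathcal C$ is explicit when all followers track the full state. For general references we do not compute it, and we make no claim about the complexity of the plans. Other open questions are the exact integer threshold against an attacker that sees the current packet lengths, the effect of lost acknowledgments, and attacks that block only some receivers of a broadcast.

## Appendix–Proof of Lemma 1

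The image of an ordinary grid under a linear form with irrational coefficients can contain far more values than its resolution warrants. We first construct a grid that avoids this.

**Lemma 4.** Let finitely many linear forms $\ell$ on $\mathbb R^m$ and $\varepsilon>0$ be given. For all sufficiently small $\mu>0$, there is a finite set $\Gamma\subset[-2,2]^m$ such that:

- every point of $[-1,1]^m$ is within $\mu$ of $\Gamma$ in the maximum norm;
- each set $\ell(\Gamma)$ has at most $\mu^{-\varepsilon}$ points in any interval of length $\mu$.

**Proof.** Put $\varepsilon_0=\varepsilon/(m+2)$. Let $\Lambda_t\subset\mathbb R$ be the additive group generated by the monomials of degree at most $t$ in the coefficients of the forms. It is free abelian, and its rank is positive and at most polynomial in $t$. Hence there is $t$ with
$$
\operatorname{rank}\Lambda_{t+1}\le(1+\varepsilon_0/2)\operatorname{rank}\Lambda_t.
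$$
Fix bases of these two groups. Let $Q\subset\Lambda_t$ consist of the elements with coordinates in $\{1,\dots,M\}$. The set $Q-Q$ and all sets $\ell((Q-Q)^m)$ lie in a coordinate box $Q'\subset\Lambda_{t+1}$ of side $O(M)$. Fix $M\ge2$ so large that $|Q'|\le|Q|^{1+\varepsilon_0}$.

Let $J$ be the least integer with $|Q|^J\ge1/\mu$, and choose $\alpha$ uniformly in $[0,1]^J$. The nonzero elements of the fixed finite set $Q'$ are bounded away from zero. So every nonzero $\psi\in(Q')^J$ satisfies $\Pr(|\alpha^T\psi|\le\mu)=O(\mu)$. We can therefore fix $\alpha$ for which
$$
m_1:=\#\{\psi\in(Q')^J:|\alpha^T\psi|\le\mu\}=O(1+\mu|Q'|^J)=O(\mu^{-\varepsilon_0}).
$$

Let $\mathcal A=\{\alpha^T\psi:\psi\in Q^J\}$. Differences of points of $\ell(\mathcal A^m)$ have the form $\alpha^T\psi$ with $\psi\in(Q')^J$. Hence $\ell(\mathcal A^m)$ has at most $m_1$ points in any interval of length $\mu$. For the same reason, at most $m_1$ vectors of $Q^J$ are mapped into such an interval. Thus $\mathcal A$ meets at least $1/(\mu m_1)$ of the cells $[l\mu,(l+1)\mu)$, $l\in\mathbb Z$.

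The set $\mathcal A$ lies in $[-M_2J,M_2J]$ for a constant $M_2$. Shift it by a uniformly chosen multiple of $\mu$ in $[-M_2J-3,M_2J+3]$. Any given cell intersecting $[-1,1]$ is met with probability at least a positive constant times $1/(m_1J)$. There are $O(1/\mu)$ such cells. By a union bound, some $m_2=O(m_1J\log(1/\mu))$ translates together meet all of them.

Let $\mathcal A'$ be the part of their union in $[-2,2]$, and put $\Gamma=(\mathcal A')^m$. The first property holds. Each $\ell(\Gamma)$ lies in $m_2^m$ translates of $\ell(\mathcal A^m)$. Since $J=O(\log(1/\mu))$, we have $m_2^mm_1\le\mu^{-\varepsilon}$ for small $\mu$. ∎

**Proof of Lemma 1.** Choose $\gamma'\in(\gamma,1)$, and then $\vartheta\in(0,1)$ with
$$
\rho(S)^{1/\vartheta-1}\gamma'<1.\tag{21}
$$
For each modulus $\lambda\ge1$ of an eigenvalue of $S$, let $E_\lambda$ be the real spectral subspace for that modulus. Write $\chi_\lambda$ for the component of a vector $\chi$ in $E_\lambda$. Choose coordinates on these subspaces, scaled so that the sum of the cubes $[-2,2]^{\dim E_\lambda}$ lies in $C_{v_0}\mathbb B$. Fix $M_3$ such that the components of every vector in $M_3^{-1}\mathbb B$ have coordinates in $[-1,1]$.

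Fix $\varepsilon>0$ and a large $n$. Apply Lemma 4 on $E_\lambda$ to the rows of all the $G_i$, with $\mu_\lambda=(\gamma'/\lambda)^n$. Call the result $\Gamma_\lambda$, and put
$$
\Gamma=\sum_\lambda\Gamma_\lambda\subset C_{v_0}\mathbb B,\qquad n'=\lceil n/\vartheta\rceil,\qquad \mathcal Q=M_3S^{n'}\Gamma.
$$

*The codebook satisfies (7) with length $n'$.* Given $v\in\mathbb B$, choose $\chi\in\Gamma$ with $\|v_\lambda-M_3\chi_\lambda\|=O(\mu_\lambda)$ for all $\lambda$. The $E_\lambda$-component of $S^{n'}(v-M_3\chi)$ has norm at most $n^{O(1)}\lambda^{n'}\mu_\lambda$. This tends to zero by (21). The stable component also tends to zero, uniformly in $v$.

*The messages.* To convey $w=M_3S^{n'}\chi$, the agents replay the first $n+n_v$ steps of the given controller. They use $v(0)=\chi$, $x(0)=0$, and the fixed DoS sequence and coin outcomes. Only the packets that would be delivered are sent. Their lengths do not depend on $\chi$, and they total $r_e([0,n+n_v))$ bits on channel $e$.

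Suppose that $\chi,\chi'\in\Gamma$ produce the same packets at follower $i$. They then produce the same outputs $y_i(n),\dots,y_i(n+n_v-1)$, so (6) gives
$$
\|G_iS^n(\chi-\chi')\|=O(\gamma^n).
$$
The spectral projections are polynomials in $S$. They and $S$ therefore act on $\mathbb R^{n_v}/\ker G_i$, which is normed by $\|G_i\cdot\|_\infty$. On the image of $E_\lambda$, the inverse of $S^n$ has norm at most $n^{O(1)}\lambda^{-n}$. For large $n$ it follows that
$$
\|G_i(\chi_\lambda-\chi'_\lambda)\|_\infty\le\mu_\lambda\quad\text{for every }\lambda.
$$
By Lemma 4, each coordinate of $G_i\chi_\lambda$ has at most $\mu_\lambda^{-\varepsilon}$ values consistent with the packets received. Follower $i$ thus has a list of $2^{O(\varepsilon n)}$ candidates for $G_i\chi$, with an implied constant independent of $\varepsilon$ and $n$.

The leader knows $\chi$, so it can simulate the replay and compute the same list. It sends the index of the correct candidate along a path to follower $i$. The follower then knows $G_i\chi$ exactly. Since $\ker G_i$ is $S$-invariant, it also knows $G_iw$.

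We have constructed a plan with load
$$
a\le\frac{r([0,n+n_v))+O(\varepsilon n+1)\mathbf 1}{n'}.
$$
Let $n\to\infty$ along a subsequence on which $r([0,n))/n\to c$, and then let $\varepsilon\to0$. This gives $\vartheta c\in\overline{\mathcal P}$. If $c\in\mathcal C$, apply the result without DoS. Then $c>\vartheta c$ implies $c\in\mathcal P$. ∎
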